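# The Least Bias of Probability-Based Estimation from Hits Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event with $m$ outcomes is sampled $k$ times from its conditional distribution, and each draw reveals the unconditional probability of the outcome drawn. Heitzig proposed a harmonic mean as an unbiased estimator of the event's probability from such data. It is biased, and for $k<m$ so is every other estimator. We prove that, as $k\to\infty$ with $k/m\to0$, the least worst-case relative bias is
$$1\Big/\cosh\Big((1+o(1))\sqrt{8k^3/(9m)}\Big).$$
The bias can thus be made small at $k\asymp m^{1/3}$, far below the birthday threshold $\sqrt m$.

For all $k<m$ we also find the least bias under a second-moment constraint, up to constant factors in and before the exponent. Very small bias at the cube-root scale turns out to require exponentially large variance.

## 1 Problem statement

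We use the framework of Heitzig [1]. A known event $A\subsetneq\Omega$ consists of $m$ outcomes. Their probabilities $p(\omega)$ are unknown, and the target is $\pi=\sum_{\omega\in A}p(\omega)>0$.

The data are $k\ge1$ *hits*: iid draws $\omega_1,\dots,\omega_k$ from $p'=p/\pi$ on $A$, together with the values $x_i=p(\omega_i)$. An estimator $\hat\pi$ is any real function of the data, and it may depend on $A$, $m$ and $k$. Randomized estimators need no separate treatment, since their extra randomness can be averaged out.

This is the setting of "Idea 2" in [1], where $\hat\pi_2=mk/\sum_i x_i^{-1}$ is asserted to be unbiased. That assertion fails, which raises a question.

*How nearly unbiased can an estimator based on $k$ hits be, and how much variance does this cost?*

Define
$$b(k,m)=\inf_{\hat\pi}\ \sup_p\ \left|\frac{\mathbb E\hat\pi}{\pi}-1\right|,\qquad \theta=\sqrt{\frac{8k^3}{9m}}.$$
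Let $b_V(k,m)$ be the same infimum over estimators with $\mathbb E\hat\pi^2\le e^{2V}\pi^2$ for all $p$. Thus $b_\infty=b$.

**Theorem 1.**

(a) $b(k,m)=0$ if and only if $k\ge m$.

(b) If $k\to\infty$ and $k/m\to0$, then
$$b(k,m)=\frac1{\cosh((1+o(1))\theta)}.$$

In (b), $\theta$ may tend to zero, stay bounded, or tend to infinity.

**Theorem 2.** There are absolute constants $c,C>0$ such that for all $1\le k<m$ and $1\le V\le\infty$, with $W=\min(k,\,V+k^2/m)$,
$$c\,e^{-Ck\sqrt{W/m}}\le b_V(k,m)\le C\,e^{-ck\sqrt{W/m}}.$$

Both theorems also hold if $p$ is known to be strictly positive on $A$. Knowing the exact support therefore does not change the answer.

### Use case: conditioned simulations

Such data arise when a simulator generates only trajectories in a rare event. They also arise when an ordinary sample is conditioned on its number of hits and the other draws are discarded. Estimating a normalizing constant from exact samples is the same problem. The unbiased estimators $\hat\pi_0$ and $\hat\pi_1$ of [1] lie outside this setting, since they use the total number of runs and their expectations average over $k$.

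**Earlier work.** Motwani, Panigrahy and Xu [2] studied these data under the name of sum estimation. Beretta and Tětek [3] proved that relative error $\varepsilon$ with constant probability takes $\Theta(\sqrt m/\varepsilon)$ draws. Their method inverts an unbiased estimator of $1/\pi$. Instance-dependent bounds appear in [4], and Braams [5] develops self-consistent and Rao–Blackwellized estimators.

When all nonzero $p(\omega)$ are equal, the task is to estimate a population size. There, unbiased sequential estimation goes back to Goodman [6], and the condition $k\ge m$ is classical [7]. Theorem 1(a) is a routine extension. The new results are Theorem 1(b) and Theorem 2.

Reducing bias by polynomial approximation is a standard technique; see Wu and Yang [8]. The exponent $1/3$ for polynomials bounded at $1,\frac12,\dots,\frac1m$ is known from quantum query complexity, through Zhandry [9] and Aaronson, Kothari, Kretschmer and Thaler [10]. Our estimator borrows its two stages from the collision algorithm of Brassard, Høyer and Tapp [11]. What we add is the sharp asymptotic solution of this polynomial problem, an estimator attaining it for arbitrary unequal probabilities, and the trade-off with variance.

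**Notation.** Since $\pi$ is taken, we write $\varpi=3.14159\ldots$. Falling factorials are written $(s)_j$. Constants $c,C$ may change between occurrences. Put $\psi(x)=\cosh x-1$. Since $x\psi'(x)/\psi(x)=x\coth(x/2)\ge\max(2,x)$,
$$\psi(\mu x)\ge\max\big(\mu^2,e^{(\mu-1)x}\big)\,\psi(x)\qquad(\mu\ge1,\ x>0).\tag{1}$$

## 2 Benchmark: harmonic mean and first repetition

For strictly positive $p$ we have $\mathbb E(1/\hat\pi_2)=1/\pi$. By Jensen's inequality, $\mathbb E\hat\pi_2>\pi$ unless $p$ is constant on $A$. Moreover $0\le\hat\pi_2\le m\pi$, and $\mathbb E\hat\pi_2/\pi\to m$ as $p'$ concentrates on one outcome. The worst-case relative bias of $\hat\pi_2$ is therefore $m-1$ for every $k$.

A better benchmark accumulates the observed mass until an outcome repeats, in the spirit of [6]. Let $I_i$ indicate that $\omega_1,\dots,\omega_i$ are distinct, and put
$$S_i=x_1+\dots+x_i,\qquad \hat\pi_3=\sum_{i=1}^k I_iS_i .$$

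**Bias.** Introduce one further draw for the analysis. Then
$$Z_i:=I_iS_i/\pi=\mathbb E(I_i-I_{i+1}\mid\omega_1,\dots,\omega_i),$$
so
$$\mathbb E\hat\pi_3/\pi=1-\mathbb EI_{k+1}.\tag{2}$$
For $k\ge m$ we have $I_{k+1}=0$, and $\hat\pi_3$ is unbiased. For $k<m$, Maclaurin's inequality gives
$$\mathbb EI_{k+1}\le\prod_{i=1}^k(1-i/m)\le e^{-k^2/(2m)}.\tag{3}$$

**Variance.** By telescoping, $\mathbb E(\sum_{j\ge i}Z_j\mid\omega_1,\dots,\omega_i)\le1$. Hence
$$\mathbb E(\hat\pi_3/\pi)^2\le2\,\mathbb E\sum_iZ_i\sum_{j\ge i}Z_j\le2.\tag{4}$$

## 3 Idea 1: cancel the remaining bias with a polynomial

We run the benchmark on half the sample and use the other half to correct it. For $k\ge4$ let
$$t=\lfloor k/2\rfloor,\qquad Y=S_t/\pi,\qquad D(y)=\prod_{i=1}^{t-1}\Big(1-\frac{iy}t\Big).$$
On $\{I_t=1\}$ we have $0<Y\le1$. Expressions multiplied by $I_t$ are taken to be zero elsewhere. The next inequality reduces arbitrary $p$ to a problem in one variable.

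**Lemma 1.** For every $p$, $\ \mathbb E[I_t/D(Y)]\le1$.

*Proof.* Fix a set $O$ of $t$ outcomes of positive probability, and let $y=p'(O)$. Successive sampling from $p'$ *without* replacement yields $O$ with probability
$$t!\prod_{\omega\in O}p'(\omega)\cdot\Big\langle\prod_{i=1}^{t-1}\frac1{1-y_i}\Big\rangle .$$
Here the brackets average over the orderings of $O$, and $y_i$ is the $p'$-mass of the first $i$ elements.

The product in brackets is convex in $(y_i)$, and $\langle y_i\rangle=iy/t$. By Jensen's inequality, the average is at least $1/D(y)$. The factor in front is the probability that $t$ draws *with* replacement yield $O$. Summing over $O$ proves the claim. ∎

Call a polynomial $P$ *feasible* if its degree $d$ is at most $t$, all its zeros lie in $(0,1)$, $P(0)=1$, and $D|P|\le1$ on $[0,1]$. Given such a $P$ and $0<\varepsilon<1$, define $v$, $\Lambda$ and $\alpha_j$ by
$$v=\frac{(1-\varepsilon)t}{m},\qquad\Lambda=P(-v)\ge1,\qquad 1-\frac{P(y-v)}{\Lambda}=\sum_{j=1}^d\alpha_jy^j .$$
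Let $N$ count the draws $\omega_{t+1},\dots,\omega_{2t}$ that lie in $\{\omega_1,\dots,\omega_t\}$. Our estimator is
$$\hat\pi_P=\sum_{i=1}^{t-1}I_iS_i+I_tS_t\sum_{j=1}^d\alpha_j\frac{(N)_{j-1}}{(t)_{j-1}}.\tag{5}$$

**Lemma 2.** For every $p$, with $\delta=(1-\varepsilon)^t$,
$$|\mathbb E\hat\pi_P/\pi-1|\le\delta+(1-\delta)/\Lambda.$$

*Proof.* Given distinct $\omega_1,\dots,\omega_t$, the count $N$ is binomial with parameters $t$ and $Y$. So $(N)_j/(t)_j$ has conditional mean $Y^j$. Using (2) with $t-1$ in place of $k$, we get
$$1-\mathbb E\hat\pi_P/\pi=\mathbb E[I_tP(Y-v)]/\Lambda .$$

If $Y\ge v$, then $|P(Y-v)|\le1/D(Y-v)\le1/D(Y)$. If $Y<v$, then $0<P(Y-v)\le\Lambda\le1/D(Y)+\Lambda-1$.

By the AM–GM inequality, a sequence of $t$ draws with $Y<v$ has probability at most $(v/t)^t$. Thus $\Pr(Y<v)\le(mv/t)^t=\delta$. Lemma 1 now gives $|\mathbb E[I_tP(Y-v)]|\le1+\delta(\Lambda-1)$. ∎

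### 3.1 Choice of the polynomial

*How fast can a feasible polynomial grow to the left of zero?* A Chebyshev polynomial gives the right order. The right constant requires using the extra room provided by $D$. We start from a phase function of Bernstein–Szegő type [12] and correct it by a Wiener–Hopf factorization.

**Lemma 3.** Fix $0<\varepsilon<1$ and let $\gamma_\varepsilon=1+\int_0^{1-\varepsilon}(1-\sqrt{1-u})\,du$. For all large $t$ there is a feasible $P$ such that, as $t\to\infty$ and $v\downarrow0$ in any manner,
$$P(-v)\ge\cosh\big((2\gamma_\varepsilon-o(1))\,t\sqrt v\big).$$

*Proof.* Constants in this proof may depend on $\varepsilon$. Sums and products over $i$ run over $1\le i\le(1-\varepsilon)t$.

*A rational function.* The map $y=(2-z-1/z)/4$ sends $|z|>1$ conformally onto $\mathbb C\setminus[0,1]$. Put
$$\beta_i=\frac{1-\sqrt{1-i/t}}{1+\sqrt{1-i/t}},\qquad h(z)=\prod_i\frac{1+\beta_iz}{1+\beta_i},\qquad\Psi(z)=z^t\frac{h(z)}{h(1/z)} .$$
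The $\beta_i$ are bounded away from $1$, and
$$D_0(y):=\prod_i(1-iy/t)=h(z)h(1/z).$$

Since $\Psi(1/z)=1/\Psi(z)$, the function $\Phi=(\Psi+1/\Psi)/2$ is rational in $y$. On the upper unit semicircle, $|\Psi|=1$ and the argument of $\Psi$ goes from $0$ to $t\varpi$. Hence $\Phi(0)=1$, $|\Phi|\le1$ on $[0,1]$, and $\Phi$ has at least $t$ distinct zeros in $(0,1)$.

*Growth off the circle.* Let
$$\chi(z)=\frac{z\Psi'(z)}{t\Psi(z)}=1+\frac1t\sum_i\Big(\frac{\beta_iz}{1+\beta_iz}+\frac{\beta_i}{z+\beta_i}\Big).$$
This function is Lipschitz near the unit circle, uniformly in $t$, and $\chi(1)\to\gamma_\varepsilon$. On the circle it is real and at least
$$1-\frac1t\sum_i\frac{2\beta_i}{1-\beta_i}=1-\frac1t\sum_i\Big(\frac1{\sqrt{1-i/t}}-1\Big)\longrightarrow1-(1-\sqrt\varepsilon)^2>0 .$$
Integrating radially, we find constants $c>0$ and $\rho>1$ such that $|\Psi(z)|\ge|z|^{ct}$ for $1\le|z|\le\rho$ and all large $t$. We take $\rho$ small enough that $h$ has no zero in $|z|\le\rho$.

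*Correction to a polynomial.* Fix $1<\rho_1<\rho_2<\rho$. Let $E_1,E_2$ be the ellipses in the $y$-plane given by $|z|=\rho_1$ and $|z|=\rho_2$. On the closed ring between them, $\ell=\log(1+\Psi^{-2})$ is analytic and exponentially small in $t$.

Cauchy's formula splits it as $\ell=\ell_++\ell_-$, where $\ell_+$ is analytic inside $E_2$, and $\ell_-$ is analytic outside $E_1$ and vanishes at infinity. The same formula gives $|\ell_+'|\le1/2$ inside $E_1$ for large $t$. In the ring,
$$e^{-\ell_+}\frac{\Phi}{D_0}=e^{\ell_-}\frac{z^t}{2h(1/z)^2}.$$
The left side is analytic inside $E_2$. The right side is analytic outside $E_1$ and is $O(|y|^t)$ at infinity. Together they define a polynomial of degree at most $t$.

Normalize this polynomial so that $P(0)=1$. It has $t$ zeros in $(0,1)$, so it is real and has no others. Inside $E_1$,
$$P(y)=e^{\ell_+(0)-\ell_+(y)}\,\frac{\Phi(y)}{D_0(y)},\qquad|\ell_+(0)-\ell_+(y)|\le\frac{|y|}2 .\tag{6}$$
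For large $t$, the factor with $i=t-1$ occurs in $D$ but not in $D_0$. Therefore $D\le e^{-y/2}D_0$ on $[0,1]$, and $P$ is feasible.

*The value at $-v$.* This point corresponds to $z=e^\phi$ with $\sinh^2(\phi/2)=v$. There
$$\tau:=\log\Psi=t\int_0^\phi\chi(e^u)\,du=(2\gamma_\varepsilon+o(1))\,t\sqrt v .$$
Since $D_0(-v)\le e^{(t-1)v/2}$, equation (6) gives $P(-v)\ge e^{-tv/2}\cosh\tau$. Now $tv=o(\min(\tau,\tau^2))=o(\log\cosh\tau)$. Because $\log\cosh$ is convex and vanishes at $0$, it follows that $P(-v)\ge\cosh((1-o(1))\tau)$. ∎

**Upper bound in Theorem 1(b).** Fix $\varepsilon$ and $0<\mu<\frac34\gamma_\varepsilon\sqrt{1-\varepsilon}$. Our choice of $v$ satisfies $v\to0$ and $2t\sqrt v\sim\frac34\sqrt{1-\varepsilon}\,\theta$. By Lemma 3, eventually $\Lambda\ge\cosh\mu\theta$. Since $\theta=o(k)$, we also have $\delta\cosh\mu\theta\to0$. Lemma 2 gives
$$\frac1{b(k,m)}-1\ge\frac{(1-\delta)\psi(\mu\theta)}{1+\delta\psi(\mu\theta)}=(1-o(1))\psi(\mu\theta).$$
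By (1), $1/b(k,m)\ge\cosh((\mu-o(1))\theta)$. As $\varepsilon\to0$ we have $\gamma_\varepsilon\to4/3$, so $\mu$ can be taken arbitrarily close to $1$. ∎

## 4 Idea 2: turn any estimator into a polynomial

For the lower bounds we use Minsky–Papert symmetrization, as in [10].

**Lemma 4.** Let $k<m$, and suppose $\hat\pi$ has absolute relative bias at most $b$ for all $p$ that are strictly positive on $A$. Then there is a real polynomial $R$ with
$$\deg R\le k,\qquad R(0)=1,\qquad|R(1/s)|\le b\quad(s=1,\dots,m).$$
If also $\mathbb E\hat\pi^2\le e^{2V}\pi^2$ for these $p$, then for every integer $s\in[2k,m]$,
$$|R(u)|\le1+e^{V+2k^2/s}\qquad(u\in\mathbb C,\ |u|=1/s).\tag{7}$$

*Proof.* Fix $0<\eta<1$ and $s\in\{0,\dots,m\}$. Choose $s$ outcomes of $A$ uniformly at random and call them heavy. Give each heavy outcome probability $1/m$, and each remaining, light outcome probability $\eta/m$. Then $\pi=\sigma/m$ with $\sigma=s+\eta(m-s)$.

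Consider a data sequence showing $j$ distinct heavy and $l$ distinct light outcomes. Its probability, averaged over the choice of heavy outcomes, is
$$\frac{(s)_j(m-s)_l}{(m)_{j+l}}\cdot\frac{\prod_i(mx_i)}{\sigma^k}.$$
So $\sigma^{k+1}$ times the average of $\mathbb E\hat\pi/\pi$ equals
$$Q_\eta(s)=\sum_{1\le j+l\le k}c_{jl}\,(s)_j(m-s)_l .$$
The coefficients do not depend on $s$, and the $c_{j0}$ do not depend on $\eta$ either.

By assumption, $|Q_\eta(s)-\sigma^{k+1}|\le b\sigma^{k+1}$ at all $m+1$ values of $s$. Hence $Q_\eta$ converges to a polynomial $Q$ along some sequence $\eta\to0$. The limit satisfies $\deg Q\le k$ and $|Q(s)-s^{k+1}|\le bs^{k+1}$. In particular $Q(0)=0$. Take $R(u)=1-u^{k+1}Q(1/u)$.

Now assume the second-moment bound and let $s\ge1$. Samples containing a light outcome have probability $O(\eta)$, so by Cauchy–Schwarz their contribution vanishes in the limit. Since $m>k$, this gives $Q(s)=\sum_jc_{j0}(s)_j$ identically. From $\mathbb E|\hat\pi|\le e^V\pi$ we get
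$$\sum_j|c_{j0}|\,(s)_j\le e^Vs^{k+1}\qquad(s=1,\dots,m).\tag{8}$$
For $|u|=1/s$ and $s\ge2k$,
$$\frac{|(1/u)_j|}{(s)_j}\le\prod_{i<k}\frac{s+i}{s-i}\le e^{2k^2/s}.$$
Together with (8), this proves (7). ∎

For $k<m$, let $\Gamma(k,m)$ be the supremum of $|R(0)|$ over real polynomials of degree at most $k$ with $|R(1/s)|\le1$ for $s=1,\dots,m$. Lemma 4 shows that
$$b(k,m)\ge1/\Gamma(k,m).\tag{9}$$
Lagrange interpolation at $1,\frac12,\dots,\frac1{k+1}$ gives
$$\Gamma(k,m)\le\sum_{s=1}^{k+1}\frac{s^k}{(s-1)!\,(k+1-s)!}\le\frac{2^k(k+1)^k}{k!}\le(2e)^k.\tag{10}$$
Together with Section 2, this proves Theorem 1(a).

**Toy example.** Let $m=2$ and $k=1$. A linear $R$ satisfies $R(0)=2R(\frac12)-R(1)$, so $b(1,2)\ge\frac13$. The estimator $\frac43x_1$ has relative mean $\frac43\sum p'(\omega)^2\in[\frac23,\frac43]$. Hence $b(1,2)=\frac13$, while the harmonic mean has worst-case relative bias $1$.

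### 4.1 Growth in the complex plane

We need one classical fact, Carlitz's orthogonality relation for the Tricomi–Carlitz polynomials with parameter $1$ [13]. Define these polynomials by
$$\sum_{n\ge0}F_n(\zeta)w^n=\frac{e^{H(\zeta,w)}}{1-\zeta w},\qquad H(\zeta,w)=\frac{\zeta w+\log(1-\zeta w)}{\zeta^2}=-\sum_{j\ge2}\frac{\zeta^{j-2}w^j}{j}.$$
Then $F_n$ has degree $n$. The polynomials $\sqrt{(n+1)!}\,F_n$ are orthonormal for the probability measure with mass $s^{s-1}e^{-s}/(2\,s!)$ at each of the points $\pm s^{-1/2}$, $s=1,2,\dots$

Put $a=(2k)^{3/2}/3$, so that $\theta=a/\sqrt m$.

**Lemma 5.** Suppose $\deg R\le k$ and $|R(1/s)|\le M$ for *all* integers $s\ge1$. Let $f(x)=R(x^2/a^2)$ and $0<\varepsilon\le1$. Then, with an absolute constant $C$,
$$|f(x)|\le CMk^2e^{(1+\varepsilon)|\operatorname{Im}x|}\qquad(|x|\le\varepsilon k/9).$$

*Proof.* Let $1\le n\le2k$, $|w|=\sqrt n$ and $|\zeta|\le\varepsilon k/(9a)$. Then $|\zeta w|\le\varepsilon/6$.

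For every complex $z$,
$$|(1-z)e^z|^2=(1-2\operatorname{Re}z+|z|^2)e^{2\operatorname{Re}z}\le e^{|z|^2}.$$
So $\operatorname{Re}H\le n/2$ when $\zeta$ is real. For complex $\zeta$, the series for $H$ gives
$$|\partial_\zeta H|\le|w|^3\Big(\frac13+\sum_{j\ge1}(\varepsilon/6)^j\Big)\le(1+\varepsilon)a .$$
Hence $\operatorname{Re}H\le n/2+(1+\varepsilon)a|\operatorname{Im}\zeta|$. Cauchy's estimate and Stirling's formula yield
$$\sqrt{(n+1)!}\,|F_n(\zeta)|\le Cn^{3/4}e^{(1+\varepsilon)a|\operatorname{Im}\zeta|}.$$
Finally, expand $R(\zeta^2)$ in the orthonormal polynomials of degrees $0,\dots,2k$. Every coefficient has modulus at most $M$. Summing with $\zeta=x/a$ proves the claim. ∎

### 4.2 Sharp extrapolation

The constraint defining $\Gamma$ stops at $s=m$. We therefore apply Lemma 5 with an unknown $M$ and then bound $M$ in terms of itself. The last step is a localized form of the $\cosh$ inequality of Duffin and Schaeffer [14].

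**Proposition 6.** If $k\to\infty$ and $k/m\to0$, then $\Gamma(k,m)=\cosh((1+o(1))\theta)$.

*Proof.* The lower bound follows from (9) and Section 3. For the upper bound, fix $0<\varepsilon<1/10$ and take any $R$ from the definition of $\Gamma$. All estimates below are uniform in $R$. Put
$$M=\max\Big(1,\max_{[0,1/m]}|R|\Big),\qquad\lambda=1+3\varepsilon .$$
Let $r$ be the least number with $r\ge3(\theta+\log k)/\varepsilon$ and $\cos\lambda r=0$. Then $r=o(k)$, so for large $k$ Lemma 5 gives
$$|f(x)|\le Be^{(1+\varepsilon)|\operatorname{Im}x|}\quad(|x|\le4r),\qquad B=CMk^2.\tag{11}$$

*From the grid to an interval.* We know that $|f|\le1$ on the grid $G=\{a/\sqrt s:1\le s\le m\}$. Its smallest point is $\theta$ and its largest is $a>4r$. The gap above a grid point $x<a$ is at most $x^3/a^2$. So every closed subinterval of $[\theta,3r]$ of length
$$\kappa=(3r)^3/a^2=O((r/k)^3)=o(1)$$
meets $G$.

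Let $L=\lceil\varepsilon\theta\rceil\le r$ and $x\in[\theta,2r]$. Choose
$$\xi_i\in G\cap[x+(2i-2)\kappa,\ x+(2i-1)\kappa]\qquad(i=1,\dots,L).$$
Then $|x-\xi_i|\le2i\kappa$ and $|\xi_i-\xi_j|\ge|i-j|\kappa$. Interpolate $f$ at these points. The absolute values of the Lagrange weights at $x$ sum to at most
$$2^{L-1}\sum_{j=1}^L\binom Lj\le6^{L-1}\le e^{2\varepsilon\theta}.$$
By (11) and Cauchy's estimate on discs of radius $L$, we have $|f^{(L)}|\le Be^{2L}$ on $[0,3r]$. The interpolation remainder is thus at most $B(2e^2\kappa)^L$.

With $C_\varepsilon=2e^{2+2/\varepsilon}$ we have
$$k^2e^{2\theta}(2e^2\kappa)^L\le k^2(C_\varepsilon\kappa)^L\to0 .$$
Indeed, if $\theta\le k^{1/10}$, then $\kappa=O(k^{-2.7})$ and $L\ge1$. Otherwise $L\ge\varepsilon k^{1/10}$, while eventually $C_\varepsilon\kappa\le1/2$. We conclude that
$$|f|\le U:=e^{2\varepsilon\theta}+o(1)Me^{-2\theta}\quad\text{on }[\theta,2r],\tag{12}$$
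where the $o(1)$ term is nonnegative.

*From the interval to $[0,\theta]$.* Consider the even entire function
$$g(y)=f\big(\sqrt{\theta^2+y^2}\big)\,e^{-\varepsilon y^2/r}.$$
It satisfies $|g(0)|\le1$, and by (12), $|g|\le U$ on $[-r,r]$.

The identity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ implies $|\operatorname{Im}\sqrt{\theta^2+y^2}|\le|\operatorname{Im}y|$. On the circle $|y|=r$ we also have $-\operatorname{Re}(y^2)/r\le-r+2|\operatorname{Im}y|$. So on that circle, by (11) and the choice of $r$,
$$|g(y)|\le Be^{-\varepsilon r}e^{\lambda|\operatorname{Im}y|},\qquad|\sin\lambda y|\ge c\,e^{\lambda|\operatorname{Im}y|}.$$

For $0<\tau\le\theta$, integrate $g(y)/((y^2+\tau^2)\sin\lambda y)$ around the circle. With $y_j=j\varpi/\lambda$, the residue theorem gives
$$g(i\tau)=\sum_{|y_j|<r}(-1)^jw_j\,g(y_j)+O\big(Be^{-\varepsilon r}\tau\sinh\lambda\tau\big),\qquad w_j=\frac{\tau\sinh\lambda\tau}{\lambda(y_j^2+\tau^2)} .$$
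The partial fraction expansion of $\coth$ shows that $\sum_{j\in\mathbb Z}w_j=\cosh\lambda\tau$. Since $w_0\ge1$ and $U\ge1$, the sum above has modulus at most
$$w_0+U(\cosh\lambda\tau-w_0)\le1+U\psi(\lambda\tau).$$
For the error term, use $\tau\sinh\lambda\tau\le(2+\lambda\theta)\psi(\lambda\theta)$ and $\varepsilon r\ge3(\theta+\log k)$. These show that it is $o(1)Me^{-2\theta}\psi(\lambda\theta)$.

We have $|g(i\tau)|\ge|f(\sqrt{\theta^2-\tau^2})|$, and as $\tau$ varies the right side covers all values of $|R|$ on $[0,1/m)$. Therefore
$$M-1\le\big(e^{2\varepsilon\theta}+o(1)Me^{-2\theta}\big)\psi(\lambda\theta).$$
Write $M=1+(M-1)$ on the right and use $\psi(\lambda\theta)\le e^{2\theta}$. Rearranging and then applying (1) twice gives
$$M-1\le(1+o(1))e^{2\varepsilon\theta}\psi((1+3\varepsilon)\theta)\le\psi((1+6\varepsilon)\theta).$$
So eventually $|R(0)|\le\cosh((1+6\varepsilon)\theta)$, and $\varepsilon$ was arbitrary. ∎

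Together with (9), this completes the proof of Theorem 1(b).

We also obtain a bound for all $1\le k<m$:
$$\Gamma(k,m)\le C\exp\big(C\sqrt{k^3/m}\big).\tag{13}$$
Proposition 6 gives it when $k$ and $m/k$ both exceed a suitable constant. In the remaining cases it follows from (10).

## 5 Generalization to constrained variance

We now prove Theorem 2. Recall that $W=\min(k,V+k^2/m)\ge1$.

**Lower bound.** The second-moment constraint lets us lower the degree of $R$, after which we apply (13) on a thinned grid.

Let $d=\lceil KW\rceil$, where $K>28$ is an absolute constant chosen below. If $d>k/2$, then $k\le4KW$, and the claim follows from (9) and (13). So assume $d\le k/2$. Then $W=V+k^2/m$, and hence $V\le d$ and $k^2/m\le d/K$.

Take an estimator that satisfies the constraint and has worst-case relative bias $b$. Let $R$ be its polynomial from Lemma 4. The integer $s_0=\lceil k^2/d\rceil$ lies in $[2k,m]$, so (7) gives $|R|\le2e^{3d}$ on $|u|=1/s_0$.

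Let $R_1$ be the Taylor polynomial of $R$ at $0$ of order $4d$. By Cauchy's estimates,
$$|R(u)-R_1(u)|\le e^{3d}3^{-4d}\le e^{-d}\qquad(|u|\le1/(3s_0)).$$
Put
$$q=\lceil k^2/d^2\rceil,\qquad m_1=\lfloor m/q\rfloor,\qquad R_2(u)=R_1(u/q)\prod_{i=1}^{3d}(1-iu).$$
Then $\deg R_2\le7d$ and $R_2(0)=1$. For integers $1\le s\le3d$ we have $R_2(1/s)=0$. For $3d<s\le m_1$ we have $3s_0\le qs\le m$, and so $|R_2(1/s)|\le b+e^{-d}$.

Since $m_1\ge md^2/(4k^2)\ge Kd/4>7d$, inequality (13) applies to $\Gamma(7d,m_1)$. It gives
$$1\le(b+e^{-d})\,C_0\exp\big(C_0k\sqrt{d/m}\big),$$
where $C_0$ does not depend on $K$. Now $k\sqrt{d/m}\le d/\sqrt K$ and $d\ge K$. For large enough $K$, the term containing $e^{-d}$ is therefore at most $1/2$. Thus
$$b\ge(2C_0)^{-1}\exp\big(-C_0k\sqrt{d/m}\big).$$
Since $d\le2KW$, this is the claimed bound.

**Upper bound.** If $W\le100(1+k^2/m)$, then $k\sqrt{W/m}\le10(1+k^2/m)$, and $\hat\pi_3$ suffices by (3) and (4).

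Otherwise $k\ge W>100$ and $V\ge W/2$. We use (5) with
$$\varepsilon=\tfrac12,\qquad d=\lfloor W/100\rfloor,\qquad y_*=24d/t\le1,\qquad P(y)=T_d(1-2y/y_*),$$
where $T_d$ is the Chebyshev polynomial. All zeros of $P$ lie in $(0,y_*)$, so for $y\ge0$,
$$|P(y)|\le P(-y)=\cosh\big(2d\operatorname{arsinh}\sqrt{y/y_*}\big)\le e^{2d\sqrt{y/y_*}}\le e^{d+ty/24}.\tag{14}$$
We have $|P|\le1$ on $[0,y_*]$, and (14) gives $|P(y)|\le e^{ty/12}$ for $y\ge y_*$. Since $D(y)\le e^{-ty/4}$ on $[0,1]$, the polynomial $P$ is feasible.

Here $v/y_*=t^2/(48dm)\le1$, so $\Lambda\ge\frac12\exp(d\sqrt{v/y_*})$. By Lemma 2, the relative bias is at most
$$2^{-t}+2\exp\big(-t\sqrt{d/(48m)}\big)\le Ce^{-ck\sqrt{W/m}}.$$

**Variance.** It remains to check the constraint. Let $X$ be the second summand in (5) divided by $\pi$, and put $\bar Y=\max(Y,N/t)$. If $z_1,\dots,z_d$ are the zeros of $P$, then $P(y-v)/\Lambda=\prod_j(1-y/(z_j+v))$. Using $(N)_j/(t)_j\le(N/t)^j$ and (14), we get
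$$|X|\le I_t\sum_j|\alpha_j|\bar Y^j\le I_tP(-\bar Y)\le I_t\,e^{d+(tY+N)/24}.$$
Given distinct $\omega_1,\dots,\omega_t$, the mean of $e^{N/12}$ is at most $e^{tY/6}$. So by Lemma 1,
$$\mathbb EX^2\le e^{2d}\,\mathbb E[I_te^{tY/4}]\le e^{2d}\,\mathbb E[I_t/D(Y)]\le e^{2d}.$$
With (4), this gives $(\mathbb E\hat\pi_P^2)^{1/2}/\pi\le\sqrt2+e^d\le e^V$. Theorem 2 is proved. ∎

**Nonnegative estimators.** Let $k<m$, and suppose $\hat\pi\ge0$ has absolute relative bias at most $1$ for all $p$, including those with zeros in $A$. Running the proof of Lemma 4 with $\eta=0$ and $s\ge1$ gives (8), and hence (7), with $V=1$. The lower bound above used the constraint only through (7). So the least worst-case relative bias of nonnegative estimators lies between $ce^{-Ck^2/m}$ and $e^{-k^2/(2m)}$. The cube-root improvement requires negative estimates.

## 6 Application: averaging over batches of conditioned simulations

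Suppose many machines each simulate $k$ trajectories conditioned on an event, such as an outbreak escaping all tests. Each reports only its value of $\hat\pi$. The average of the reports converges to $\mathbb E\hat\pi$. Without further assumptions on $p$, the quantity $b(k,m)$ is therefore the worst-case relative error that remains however many machines are used.

Fix a tolerance $\beta\in(0,1)$ and let $m\to\infty$. By Theorem 1 and monotonicity in $k$, the smallest batch size with $b(k,m)\le\beta$ is
$$k=(1+o(1))\Big(\frac{9m}8\Big)^{1/3}\Big(\operatorname{arcosh}\frac1\beta\Big)^{2/3}.$$
The harmonic mean fails this tolerance at every batch size.

This smallest batch size comes at a prohibitive cost in variance. If $\beta$ is below a suitable absolute constant, Theorem 2 shows that any estimator meeting the tolerance with $k=O(m^{1/3})$ has worst-case relative variance at least $e^{cm^{1/3}}$. For such $\beta$, bounded relative variance requires $k$ to be at least of order $\sqrt{m\log(1/\beta)}$, and the benchmark $\hat\pi_3$ attains that order.
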